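# How Much Is the Last Raise Worth? The Strategic Horizon of Limit Poker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical algorithms for Imperfect Information Games (IIGs) have been tested on limit poker games that are lengthened by adding cards and lifting the cap on raises. We ask how much of the added depth matters. Specifically, we study the least exploitability attainable with frozen skills that never go past the $c$-th raise of a street, against an opponent who may keep raising. We show that it is $O(1/c)$ for every deck, with a constant that depends only on the bet sizes. This rate is optimal whenever there are at least two streets. For Leduc poker, the loss is exponentially small in $c$, uniformly in the number of ranks and suits. Thus, accuracy $\epsilon$ requires $\Theta(1/\epsilon)$ raises per street in the worst case, but only $O(\log(1/\epsilon))$ in any enlargement of Leduc.

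**Keywords:** imperfect information games, limit poker, skill transfer, game theory

## 1 Introduction

Poker is the usual testing ground for Counterfactual Regret Minimization (CFR) [2] and its descendants. Chen et al. [1] propose Hierarchical Deep CFR (HDCFR), a skill-based variant aimed at deep game trees. To obtain such trees, they enlarge the deck and the raise cap of standard limit poker games. They also freeze skills learned under a small cap and reuse them under a larger one.

A deeper tree need not call for longer strategies. This suggests a question about these benchmarks: **how exploitable must a player be if its skills stop raising at level $c$, and can a richer deck keep that loss large?** It is not evident that the loss tends to zero uniformly over decks. Payoffs are not discounted, the stakes grow with each raise, and the players' information may be correlated arbitrarily.

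We give three results. **(1)** For every deck, the loss is at most an explicit multiple of $1/c$. **(2)** For every betting structure with two or more streets, some deck forces a loss of order $1/c$. **(3)** Under a condition that we call decisiveness, the loss decays exponentially, and long raising sequences on untied hands are exponentially rare in every equilibrium. All Leduc decks satisfy this condition with the same constant.

We consider two-player zero-sum fixed-limit games in which the stacks do not run out. The results concern the games themselves, so they apply to any learning algorithm.

## 2 Background

### 2.1 Limit Poker

A *betting structure* consists of an ante $a>0$ and bet sizes $b_1,\dots,b_R>0$ for the $R$ streets. We write $B_r=b_{r+1}+\dots+b_R$.

A *deck* is a finite set of deals with a probability measure $\mu$. A deal determines the showdown result $w\in\{-1,0,1\}$ for player 1. It also determines signals $x_r$ and $y_r$, which are all that players 1 and 2 have been shown by street $r$. Each signal determines that player's earlier signals. For a measure $\nu$ on deals, $|\nu|$ is its mass and $\nu(F)$ is the integral of $F$.

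All actions are public, and player 1 speaks first on each street. Until someone bets, the player to act checks or bets, and two checks end the street. The opening bet counts as raise number 1. A player facing a raise may fold, call, or make the next raise.

The *stake* is the amount that both players have matched, initially $a$. If street $r$ starts with stake $P_0$, let $P_k=P_0+kb_r$. Folding to raise $k$ loses $P_{k-1}$, and calling it ends the street with stake $P_k$. A showdown at stake $P$ pays $Pw$ to player 1. A player *calls down* by only checking and calling for the rest of the hand.

In Leduc poker [14] with $N$ ranks and $S$ suits, each player receives one private card, and one public card appears on the second and last street. A card that pairs the public card beats one that does not. Otherwise the higher rank wins. Equal ranks tie.

### 2.2 Skills and Exploitability

In the option framework [13], as used in [1], a high-level strategy privately selects a skill at each decision, and the skill selects the action. The exploitability of a profile is
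$$\tfrac12\Big[\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)-\min_{\sigma_2'}u_1(\sigma_1,\sigma_2')\Big],$$
where $u_1$ is the expected payoff of player 1.

A *$c$-strategy* never makes a raise numbered above $c$. If all skills are $c$-strategies, so is every hierarchical strategy built from them, whatever the number of skills and however often they are switched.

## 3 Related Works

The closest work is that of Zhang and Sandholm [3], who compute exact equilibrium certificates for uncapped Leduc with 5, 9 and 13 ranks. They report that their search never expanded a node with more than 12 consecutive raises. These certificates concern individual games. **Our bounds hold in advance and do not depend on the size of the deck.** We borrow their *optimistic profile*, which pairs each player's optimal strategy from the truncation that favors that player.

Poker models with repeated raises have been solved explicitly for independent uniform hands [4, 5, 6]. In particular, Chen and Ankenman [5] find geometrically shrinking raising ranges in a one-street game. Those solutions rely on the special form of the deal. General abstraction theorems [7] bound the loss through discrepancies between the original and abstract trees, and do not give a rate in the raise cap. The use of an unrestricted opponent to find the least exploitable restricted strategy appears in Waugh et al. [8].

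Our upper bounds are related in spirit to results showing that rational agents cannot keep accepting a bet [9] or keep disagreeing [10]. In poker, one must also account for bluffs and later streets. We use two standard tools: the splitting argument of Aumann and Maschler [11] and exact penalty functions [12].

## 4 Methodology

**First,** we express the loss from short skills as a difference of two game values and bound it for all decks. **Second,** we show that the bound is attained. **Finally,** we identify the property of Leduc that makes the loss much smaller.

### 4.1 Preliminaries

Let $\Gamma(c_1,c_2)$ be the game in which player $i$ may only make raises numbered at most $c_i$ on each street. The usual game with cap $C$ is $\Gamma(C,C)$. Define the *value of the last raise* as
$$\gamma_c=\operatorname{val}\Gamma(c+1,c)-\operatorname{val}\Gamma(c,c+1).$$

**Proposition 1.** *For every $C>c$, the least exploitability in $\Gamma(C,C)$ of a pair of $c$-strategies is $\gamma_c/2$. Moreover, $|\operatorname{val}\Gamma(C,C)-\operatorname{val}\Gamma(c,c)|\le\gamma_c$.*

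*Proof.* Against a $c$-strategy, raise $c+2$ cannot occur. Hence the best guarantee of a $c$-strategy is $\operatorname{val}\Gamma(c,c+1)$ for player 1 and $\operatorname{val}\Gamma(c+1,c)$ for player 2. The values of $\Gamma(c,c)$ and $\Gamma(C,C)$ both lie between these numbers. ∎

The same guarantees hold against an opponent with no cap. Thus, $\gamma_c/2$ is exactly the error of the best possible transfer of skills that stop at raise $c$.

### 4.2 A Bound for Every Deck

**Theorem 1.** *For every deck and every $c\ge3$,*
$$\gamma_c\le\frac{1}{c-1}\sum_{r=1}^R(2r+1)\,b_r .$$

If the last raise is valuable, then in the optimistic profile every earlier raise must benefit the player who makes it. Up to folds and the effect of later streets, the showdown advantage must therefore change sides at each raise. Each such change requires some hands to stop raising, and these have total probability at most one. Later streets contribute only $O(1/k)$ at raise $k$, because calling down is cheap relative to the stake. The proof is in Appendix A.

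### 4.3 A Matching Lower Bound

**Theorem 2.** *For every betting structure with $R\ge2$, there is a constant $K>0$ with the following property. For every $c\ge3$, some deck with $O(c\log c)$ deals has $\gamma_c\ge K/c$.*

In these decks, nobody has any information on the first street. The value of the second street, as a function of the stake, oscillates with period $2b_1$ and amplitude of order $1/c$. Player 1 prefers an odd number of first-street raises and player 2 an even number, so the owner of the last raise profits. We create the oscillation by making the equilibrium betting frequencies solve a linear system that computes a cosine. The proof is in Appendix B.

Polynomial decay also occurs with one street and very few hands (see Appendix C).

**Proposition 2.** *For $R=1$ and every $c\ge1$, some deck with two hands per player, dealt independently, has*
$$\gamma_c\ge\frac{ab_1}{64(a+b_1)(c+1)^2}.$$

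### 4.4 Decisive Decks

Betting up to street $r$ reweights the deck to a measure $\nu=f(x_r)g(y_r)\mu$ with $f,g\ge0$. For $0<\kappa\le1$, we call the deck **$\kappa$-decisive** if, for every $r$ and every such $\nu$, there are functions $\varphi(x_r)$ and $\psi(y_r)$ with values in $[0,1]$ such that
$$\nu\big(w(\varphi-\psi)\big)\ge\kappa\,\nu(|w|).\tag{1}$$
In words, whatever the two ranges are, at least one player can select hands with a substantial showdown advantage.

**Theorem 3.** *Suppose the deck is $\kappa$-decisive, and let $L_r=\lceil4(b_r+B_r)/(\kappa b_r)\rceil$. For every $c\ge1$,*
$$\gamma_c\le2\sum_{r=1}^R(b_r+B_r)(1-\kappa/4)^{\lfloor(c-1)/L_r\rfloor}.$$
*Moreover, for every $C$ and every Nash equilibrium of $\Gamma(C,C)$,*
$$\Pr[\text{raise }k\text{ is made on street }r,\ \ w\ne0]\le(1-\kappa/4)^{\lfloor(k-1)/L_r\rfloor}.$$

Ties must be excluded, since players who know that they are tied can raise at no cost. The proof is in Appendix D.

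**Proposition 3.** *Every Leduc deck with $N\ge3$ ranks and $S\ge2$ suits is $1/6$-decisive.*

The proof is in Appendix E.

## 5 Pseudo Code of the Transfer Procedure

**Algorithm 1.** Skills for every larger cap.

1. Choose $c$ with $\gamma_c\le\epsilon$, using Theorem 1 or Theorem 3.
2. Compute a strategy of player 1 that is within $\epsilon/2$ of optimal in $\Gamma(c,c+1)$.
3. Compute a strategy of player 2 that is within $\epsilon/2$ of optimal in $\Gamma(c+1,c)$.
4. Return the two strategies as frozen skills.

By the proof of Proposition 1, the output has exploitability at most $\epsilon$ in every $\Gamma(C,C)$ with $C\ge c$, without further training. Steps 2 and 3 can use CFR or its tabular hierarchical version [1].

## 6 Consequences for the Benchmarks

The following table summarizes the results for a fixed betting structure.

| Decks | Raises per street for exploitability $\epsilon$ |
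|---|---|
| Worst case, $R\ge2$ | $\Theta(1/\epsilon)$ |
| Worst case, $R=1$ | between $\Omega(\epsilon^{-1/2})$ and $O(1/\epsilon)$ |
| Leduc, any $N\ge3$ and $S\ge2$ | $O(\log(1/\epsilon))$ |

**Adding cards and raises to Leduc cannot push its strategic horizon beyond $O(\log(1/\epsilon))$.** This matters for outcome sampling. A uniformly sampling traverser follows its longest action sequences with probability exponentially small in the cap $C$. In the games solved by Algorithm 1, that probability is at least a fixed power of $\epsilon$ for small $\epsilon$.

The upper bounds use nothing about what precedes the opening bet of a street. They therefore also hold with blinds and any order of speaking, so Theorem 1 covers flop hold'em and heads-up limit hold'em.

Our constants are too large to give useful numerical bounds at the caps used in [1]. The results describe how the benchmarks scale, and do not dispute the learning speeds reported there.

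## 7 Conclusion

With two or more streets, the last raise of limit poker is worth $\Theta(1/c)$ in the worst case. In Leduc it is worth exponentially little, regardless of the size of the deck. A benchmark with a long strategic horizon therefore needs a deck that is far from decisive. We have not determined the worst-case rate for a single street, or whether hold'em has exponential decay.

## Appendix A. Proof of Theorem 1

Call the caps $(c+1,c)$ *rule $+$* and the caps $(c,c+1)$ *rule $-$*. Game values are taken with respect to unnormalized measures on deals.

A *war* is the part of the game that follows a betting history ending in the opening bet of street $r$, with deals weighted by a measure $\nu$. Fix the rules of the later streets. Let $v^+$ and $v^-$ be the values of the war when street $r$ uses rule $+$ and rule $-$. Its *gap* is $\delta=v^+-v^-\ge0$.

**Lemma 1.** *Suppose every war on street $r$ with $\nu=f(x_r)g(y_r)\mu$ has gap at most $\delta_r|\nu|$. Then $\gamma_c\le\sum_r\delta_r$.*

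*Proof.* Let $\Gamma_r$ use rule $+$ on streets $1,\dots,r$ and rule $-$ afterwards, so that $\gamma_c=\operatorname{val}\Gamma_R-\operatorname{val}\Gamma_0$. The games $\Gamma_r$ and $\Gamma_{r-1}$ coincide outside the wars of street $r$.

Pair an optimal behavioral strategy of player 1 in $\Gamma_r$ with one of player 2 in $\Gamma_{r-1}$. They enter each war $h$ with a measure $\nu_h$ of the stated form, and $\sum_h|\nu_h|\le1$. Let $H$ be the payoff contributed by plays that enter none of these wars.

In $\Gamma_r$, player 2 can keep its strategy outside the wars and play optimally inside each one. Hence $\operatorname{val}\Gamma_r\le H+\sum_hv_h^+$. Symmetrically, $\operatorname{val}\Gamma_{r-1}\ge H+\sum_hv_h^-$. Subtract and sum over $r$. ∎

Now fix a war, and write $b=b_r$ and $B=B_r$. Let $G(P,\xi)$ be the value of streets $r+1,\dots,R$ with initial stake $P$ and deal measure $\xi$. If $r=R$, then $G(P,\xi)=P\xi(w)$.

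**Lemma 2.**

*(a) $|G(P,\xi)|\le P|\xi|$.*

*(b) If nonnegative functions $\varphi_i(x_r)$ sum to one, then $G(P,\xi)\ge\sum_iG(P,\varphi_i\xi)$. For functions of $y_r$, the reverse inequality holds.*

*(c) For $P'\ge P$,*
$$|G(P',\xi)-G(P,\xi)-(P'-P)\xi(w)|\le B(1-P/P')|\xi| .$$

*Proof.* (a) Either player can check and fold.

(b) Player 1 privately draws $i$ with probability $\varphi_i(x_r)$ and plays optimally for $\varphi_i\xi$. The other case is symmetric.

(c) The two games have the same tree. Define the *excess* of a play as its payoff minus $w$ times the initial stake. At stake $P'$, let player 1 use an optimal strategy for stake $P$, with one change. When that strategy folds, player 1 folds with probability $P/P'$ and otherwise calls down.

Fix a deal and a play of the unmodified strategy. Let $m$ be the amount by which the stake has grown at the end of that play.

- At a showdown, the excess is $mw$ in both games.
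- If player 2 folds, the excess rises from $P(1-w)+m$ to $P'(1-w)+m$.
- If player 1 folds, the old excess is $-P(1+w)-m$. Calling down adds at most $B$ to the stake, so the new expected excess is at least
$$\tfrac P{P'}\big(-P'(1+w)-m\big)-\big(1-\tfrac P{P'}\big)(m+B)=-P(1+w)-m-B\big(1-\tfrac P{P'}\big).$$

This proves one inequality. Exchanging the players proves the other. ∎

Let $\sigma$ be optimal for player 1 under rule $+$, and let $\tau$ be optimal for player 2 under rule $-$. Both rules allow raises $1,\dots,c$, so the play of $\sigma$ against $\tau$ is defined until raise $c$ is made.

For $k\le c$, let $\mu_k$ be $\nu$ multiplied by the probability, given the deal, that raise $k$ is made. For $k<c$, the response to raise $k$ splits this measure as
$$\mu_k=\mu_k^{\rm call}+\mu_k^{\rm fold}+\mu_{k+1}.$$
The proportions depend only on the signal of the responding player. Put $s_k=1$ if player 1 faces raise $k$, and $s_k=-1$ otherwise. Define
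$$H_k=\sum_{l<k}\Big[G(P_l,\mu_l^{\rm call})-s_lP_{l-1}|\mu_l^{\rm fold}|\Big].$$

**Lemma 3.** *Let $k\le c$. If player 1 has a continuation after raise $k$ that is legal under rule $-$ and earns at least $U$ on $\mu_k$ against $\tau$, then $v^-\ge H_k+U$. If player 2 has one that is legal under rule $+$ and concedes at most $U$ against $\sigma$, then $v^+\le H_k+U$.*

*Proof.* Player 1 follows $\sigma$ until raise $k$ is made, and then uses the given continuation. If a raise $l<k$ is called, player 1 plays the later streets optimally for $\mu_l^{\rm call}$. This earns at least $H_k+U$ against $\tau$, which concedes at most $v^-$. The second claim is symmetric. ∎

Let $V_k=H_k+G(P_k,\mu_k)$. The player facing raise $k$ can call with every hand and then play optimally. By Lemma 3, $V_k\le v^-$ if $s_k=1$, and $V_k\ge v^+$ if $s_k=-1$. Hence $\delta\le s_k(V_{k+1}-V_k)$ for $k<c$.

Suppose $s_k=1$. Parts (b) and (a) of Lemma 2 give
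$$G(P_k,\mu_k)\ge G(P_k,\mu_k^{\rm call})-P_k|\mu_k^{\rm fold}|+G(P_k,\mu_{k+1}),$$
and therefore
$$V_{k+1}-V_k\le b|\mu_k^{\rm fold}|+G(P_{k+1},\mu_{k+1})-G(P_k,\mu_{k+1}).$$
Apply part (c), noting that $b/P_{k+1}\le1/(k+1)$. The case $s_k=-1$ is symmetric, so for all $k<c$,
$$\delta\le b|\mu_k^{\rm fold}|+s_k\,b\,\mu_{k+1}(w)+\frac{B|\nu|}{k+1}.\tag{2}$$

Let $p_k=|\mu_k|-|\mu_{k+1}|$. Then $|\mu_k^{\rm fold}|\le p_k$, $|\mu_k(w)-\mu_{k+1}(w)|\le p_k$, and $\sum_kp_k\le|\nu|$. Since $s_{k+1}=-s_k$, adding (2) for $k$ and $k+1$ gives
$$2\delta\le b(p_k+2p_{k+1})+\frac{2B|\nu|}{k+1},\qquad1\le k\le c-2 .$$
With $L=\lfloor c/2\rfloor$, average this over $k=c-1-L,\dots,c-2$:
$$\delta\le\Big(\frac{3b}{2L}+\frac B{c-L}\Big)|\nu|\le\frac{3b+2B}{c-1}|\nu| .$$
Lemma 1 completes the proof, because $\sum_r(3b_r+2B_r)=\sum_r(2r+1)b_r$. ∎

## Appendix B. Proof of Theorem 2

It suffices to treat $R=2$. If $R>2$, reveal $w$ on street 3. From stake $P$, each player can then secure the result $Pw$, by checking and folding when beaten and calling down otherwise.

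Choose units with $b_2=1$. Implied constants may depend on $a$ and $b_1$. Let $\rho=a/(a+1)$, so that
$$\rho(P+k)\le P+k-1\qquad(P\ge a,\ k\ge1).\tag{3}$$
Thus, on the last street, a player whose mean showdown result is $-\rho$ gains nothing by folding. Mean results $\pm\rho$ are realized by a hidden biased coin.

### Part I: Programs as last streets

A *program* has finitely many variables $f_x\in[0,1]$ for $x\in X$, a constant $f_0=1$, and costs $\lambda_x\ge0$ for $x\in X$. It also has finitely many rows $y\in Y$, each with nonnegative vectors $\alpha_y,\beta_y$ indexed by $X\cup\{0\}$. Its value at $t>0$ is
$$\operatorname{Val}(t)=\max_f\Big[\sum_{y\in Y}\min(\alpha_y\cdot f,\ t\,\beta_y\cdot f)-\sum_{x\in X}\lambda_xf_x\Big].$$
Its *size* is the sum of all its coefficients.

**Lemma 4.** *Take a program of size $M$, a number $q\ge1$, and either player as the attacker. There is a weighted last-street deck of mass $O(M)$ whose value to the attacker is*
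$$\operatorname{Val}(P/q)+uP+u'$$
*for all stakes $P\ge a$ and all caps of at least 2. Here $u,u'$ are constants of magnitude $O(M)$.*

*Proof.* Let $o=1$ if the attacker speaks first, and $o=2$ otherwise. Put $n_x=\lambda_x/(o\rho)$ for $x\in X$, and $n_0=\sum_{x\in X}n_x$. The attacker's signal lies in $X\cup\{0\}$. The other player, the defender, has a signal in $Y\cup\{\mathrm{trap},\mathrm{pay}\}$. The deals are:

| Signals | Weight | Attacker's mean result |
|---|---|---|
| $(x,y)$ with $y\in Y$ | $\alpha_{yx}$ | $1$ |
| $(x,y)$ with $y\in Y$ | $\beta_{yx}/q$ | $0$ (tie) |
| $(x,\mathrm{trap})$ | $n_x$ | $-\rho$ |
| $(0,\mathrm{pay})$ | $2n_0$ | $\rho$ |

Let $u$ be the weighted sum of the mean results. We measure payoffs by their excess over a showdown at stake $P$, which removes the term $uP$. With $t=P/q$, define for $f\in[0,1]^{X\cup\{0\}}$ and $g\in[0,1]^Y$
$$\Phi(f,g)=\sum_y\big[(1-g_y)\,\alpha_y\cdot f+g_y\,t\beta_y\cdot f\big]-\Big[o\rho\sum_{x\in X\cup\{0\}}n_xf_x+2(2-o)\rho n_0\Big]+2\rho n_0f_0 .$$
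The three terms will correspond to $Y$, trap and pay. The function $\Phi$ is nondecreasing in $f_0$, so it has a saddle point $(f,g)$ with $f_0=1$. Its saddle value is $\operatorname{Val}(t)+u'$, where $u'=-(2-o)\rho n_0$. We show that both players can guarantee this value.

*Defender.* With $y\in Y$, it checks, folds to a bet with probability $g_y$, and otherwise calls. With pay, it checks and calls. With trap, it checks if it speaks first, bets if the attacker has checked, raises the opening bet, and calls any later raise.

An attacker who opens with probabilities $f'$ and calls everything earns $\Phi(f',g)$. The attacker has other options only against trap. There, raising loses more than calling, and folding is no better by (3).

*Attacker.* It opens with probability $f_x$ when it has the chance, and calls every bet or raise.

- Against $y\in Y$, all results are nonnegative, so additional bets only help the attacker. If the defender speaks first and bets, the excess is $\alpha_y\cdot\mathbf 1\ge\alpha_y\cdot f$. In every case it is at least $\min(\alpha_y\cdot f,t\beta_y\cdot f)$.
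- Against pay, the excess is at least $2\rho n_0$, by $f_0=1$ and (3).
- Against trap with $o=1$, at most one bet is matched after a check, and at most two after an opening bet. The loss is at most $\rho\sum_xn_x(1+f_x)$.
- Against trap with $o=2$, the loss is $2\rho n_0$ if the defender bets first. It is at most $2\rho\sum_xn_xf_x$ if the defender checks. The latter bound is the larger, because $f_0=1$.

Since $\sum_{x\in X\cup\{0\}}n_x=2n_0$, the total excess is at least $\min_{g'}\Phi(f,g')$. ∎

### Part II: A program that computes a cosine

Put $\theta=\pi/b_1$ and $\theta_0=\pi-\theta a$. Then $\cos(\theta P_k+\theta_0)=(-1)^{k+1}$ for $P_k=a+kb_1$.

**Lemma 5.** *For every integer $q\ge1$, there are real matrices $W^0,W^1$ whose absolute entries sum to $O(q)$, a vector $e$, and a coordinate "out" with the following property. For $t\in[0,1]$ and $W(t)=W^0-tW^1$, the system $W(t)z=e$ has a solution $z^*$ such that*
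$$\|z^*\|_\infty\le2,\qquad|z^*_{\rm out}-\cos(\theta qt+\theta_0)|\le\tfrac12,$$
$$|z_{\rm out}-z^*_{\rm out}|\le2\|W(t)z-e\|_1\quad\text{for all }z.$$

*Proof.* Choose $d=O(\log(2q))$ with $\theta^{d+1}/(d+1)!\le1/(4q)$, and let $p(t)=\sum_{m=0}^d(\mathrm i\theta t)^m/m!$. For $n\le q$ and $t\in[0,1]$,
$$|p(t)^n-\exp(\mathrm i\theta nt)|\le\big(1+\tfrac1{4q}\big)^q-1<\tfrac12 .$$
Let $K_m=\sum_{m'=m}^d\theta^{m'}/m'!$. For $0\le n<q$ and $1\le m\le d$, impose the complex equations
$$z_{0,0}=\exp(\mathrm i\theta_0),\qquad K_m(z_{n,m}-tz_{n,m-1})=0,\qquad z_{n+1,0}-\sum_{m'=0}^d\frac{(\mathrm i\theta)^{m'}}{m'!}z_{n,m'}=0 .$$
Their coefficients have total modulus $O(q)$, since $\sum_mK_m\le\theta\exp(\theta)$. The solution is $z_{n,m}=t^mp(t)^n\exp(\mathrm i\theta_0)$.

The system is triangular. A residual $r$ in the weighted equation $(n,m)$ changes $z_{n,m}$ by $r/K_m$, and so changes $z_{n+1,0}$ by at most $|r|$. Any change in some $z_{n,0}$ reaches $z_{q,0}$ multiplied by a power of $p(t)$, whose modulus is at most 2. By linearity, the error in $z_{q,0}$ is at most twice the sum of the moduli of all residuals. Finally, split the system into real and imaginary parts, with $z_{\rm out}=\operatorname{Re}z_{q,0}$. ∎

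**Lemma 6.** *For every integer $q\ge1$, there are two programs of size $O(q)$ whose difference $D_q(t)=\operatorname{Val}_+(t)-\operatorname{Val}_-(t)$ satisfies:*

- *$D_q(t)=0$ for $t\ge1/2$;*
- *$D_q(t)\,z^*_{\rm out}(t)\ge0$ for $0<t<1/2$;*
- *$D_q(t)=t^2z^*_{\rm out}(t)/2$ for $0<t\le1/3$.*

*Proof.* Let $T_{ij}=|W^0_{ij}|+|W^1_{ij}|$ and $T_i=\sum_jT_{ij}$. Since $e=W(t)z^*$, we have $|e_i|\le2T_i$.

We first build a common base program. It has variables $f_{j,s'}$ and rows $(i,s)$, for signs $s,s'\in\{\pm1\}$, with
$$\alpha_{(i,s),(j,s')}=2T_{ij}+ss'W^0_{ij},\qquad\beta_{(i,s),(j,s')}=T_{ij}+ss'W^1_{ij},$$
$$\alpha_{(i,s),0}=0,\qquad\beta_{(i,s),0}=2T_i+se_i/2 .$$
One further row, denoted $\diamond$, has $\alpha=2$ and $\beta=1$ on both variables $f_{{\rm out},\pm}$, and $\beta_{\diamond,0}=2$. Its other coefficients are zero. All coefficients are nonnegative. Set $\lambda_x=\sum_y\beta_{yx}$ for each variable $x$.

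Write $f_{j,\pm}=m_j\pm\zeta_j$ and $r_y=\alpha_y\cdot f-t\beta_y\cdot f$. Substitution gives
$$r_{(i,s)}=2\sum_jT_{ij}\big((2-t)m_j-t\big)+\frac s2\big(4W(t)\zeta-te\big)_i,\qquad r_\diamond=2\big((2-t)m_{\rm out}-t\big).$$
Let $0<t<1/2$. All residuals vanish at the point $f^*$ given by $m_j=t/(2-t)$ and $\zeta=tz^*/4$. This point is feasible, because $|\zeta_j|\le t/2\le m_j\le1/3$.

For any $f$, we have $r_{(i,+)}-r_{(i,-)}=t\,(W(t)(4\zeta/t)-e)_i$. Lemma 5 then bounds the error in $\zeta_{\rm out}$ by $\frac12\sum_{i,s}|r_{(i,s)}|$. The error in $m_{\rm out}$ is at most $\frac12|r_\diamond|$. Hence
$$|f_{{\rm out},\pm}-f^*_{{\rm out},\pm}|\le\tfrac12\|r\|_1.\tag{4}$$

For each variable $x$, we have $\sum_y\alpha_{yx}=2\lambda_x$. With $\Lambda=\sum_y\beta_{y0}$, it follows that $\sum_yr_y=(2-t)\lambda\cdot f-t\Lambda$. The base objective therefore equals
$$\lambda\cdot f-\sum_y\max(r_y,0)=\frac{t\Lambda}{2-t}-\sum_y\Big(\max(r_y,0)-\frac{r_y}{2-t}\Big)\le\frac{t\Lambda}{2-t}-\frac{\|r\|_1}3,\tag{5}$$
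with equality at $f^*$.

Program $\pm$ is the base program with the same costs and one more row, which contributes
$$\min\big(1,\ t(2+f_{{\rm out},\pm})\big).$$
For $t\ge1/2$, this term is constantly 1, so the two values coincide. For $t<1/2$, (4) shows that moving away from $f^*$ increases it by at most $\|r\|_1/4$. By (5), $f^*$ remains optimal in both programs. Thus
$$D_q(t)=\min\big(1,t(2+f^*_{{\rm out},+})\big)-\min\big(1,t(2+f^*_{{\rm out},-})\big).$$
We have $f^*_{{\rm out},+}-f^*_{{\rm out},-}=tz^*_{\rm out}/2$, and for $t\le1/3$ both minima equal their second argument. The claims follow. ∎

### Part III: The deck

Let $q$ run over $1,2,4,\dots$, up to the first power of two that is at least $3P_{c+1}$. For each $q$, apply Lemma 4 to program $+$ with player 1 attacking, and to program $-$ with player 2 attacking. Take the disjoint union of these components. The component is announced publicly on street 2, so the values add up to
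$$\sum_qD_q(P/q)+uP+u',\qquad|u|,|u'|=O(c).$$

We cancel the affine term with two more announced components that have no private signals. Per unit weight, a component with result $\pm1$ has value $\pm P$. A component with mean result $\pm\rho$ has value $\pm\rho(P+1)$, since the favorite can bet and call, the underdog can check and call, and (3) holds.

The total mass is $O(c)$, and there are $O(c\log c)$ deals. Normalize the mass to one, and let $G(P)$ be the value of street 2.

Fix $0\le k\le c+1$. By Lemmas 5 and 6, every term $(-1)^{k+1}D_q(P_k/q)$ is nonnegative. For the smallest $q\ge3P_k$, the ratio $P_k/q$ lies in $[t_0,1/3]$, where $t_0=\min(a,1/6)$. That term is therefore at least $t_0^2/4$. Consequently,
$$(-1)^{k+1}G(P_k)\ge\eta\quad(0\le k\le c+1),\qquad\text{with }\eta=\Omega(1/c).$$

Give no signals on street 1, so that its betting leaves the distribution of the deal unchanged.

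- In $\Gamma(c+1,c)$, player 1 bets and always re-raises on street 1. Either player 2 folds or the stake becomes $P_k$ with $k$ odd. The value is at least $\min(a,\eta)$.
- In $\Gamma(c,c+1)$, player 2 checks after a check and otherwise always re-raises. Either player 1 folds or $k$ is even. The value is at most $-\min(a,\eta)$.

Hence $\gamma_c\ge2\min(a,\eta)=\Omega(1/c)$. ∎

## Appendix C. Proof of Proposition 2

Let $\rho=a/(a+b_1)$ and $\eta=1/(8(c+1))$. The players receive independent signs $x$ and $y$ with $\mathbb Ex=0$ and $\mathbb Ey=\eta$, and $\mathbb E[w\mid x,y]=\rho xy$. On every pair of hands, calling is at least as good as folding, so we may ignore folds.

The expected payoff is then $\rho b_1\sum_hF_hG_h$, where $h$ ranges over betting histories that end in a raise. Here $F_h$ is the expectation of $x$ times the probability that player 1 takes its actions in $h$, and $G_h$ is defined likewise for $y$.

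A player whose factor is $\pm\eta$ can *flip* when facing a raise. It calls with mass $2\eta$ of the more frequent sign and re-raises with the rest. This negates its factor, so the terms of the raise and the re-raise cancel. All flips along a raising sequence use mass at most $(c+2)\eta\le1/4-\eta/2$. Each sign has at least this much mass in the ranges below.

In $\Gamma(c,c+1)$, player 2 checks after a check and otherwise always flips. All terms cancel, so the value is at most 0.

In $\Gamma(c+1,c)$, player 1 bets a range of mass $1/2$ with factor $\eta$, checks the rest (factor $-\eta$), and always flips. Only the term of its opening bet survives, so the value is at least $\rho b_1\eta^2$. ∎

## Appendix D. Proof of Theorem 3

We use the notation of Appendix A, and put $n_k=\mu_k(|w|)$.

**Lemma 7.** *Let $k\ge1$ and $L\ge0$ with $k+L\le c$. For all $[0,1]$-valued functions $\varphi(x_r)$ and $\psi(y_r)$,*
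$$\delta+b\sum_{l=k+1}^{k+L}\mu_l\big(w(\varphi-\psi)\big)\le2(b+B)n_k .$$

*Proof.* After raise $k$, player 1 sets $T=k+L$ with probability $\varphi(x_r)$, and $T=k$ otherwise. Facing a raise $l<T$, it re-raises exactly when $\sigma$ would. In every other case it calls, and it calls down on later streets. This is legal under rule $-$, since $T\le c$.

Couple this play with that of $\sigma$ against $\tau$. Let $J$ be the number of the last raise in the latter, truncated at $T$. The two plays agree until raise $J$ is made.

If player 2 then folds, player 1 receives $P_J-b\ge P_Jw-b|w|$. Otherwise, there is a showdown at a stake between $P_J$ and $P_J+b+B$. In both cases the payoff is at least $P_Jw-(b+B)|w|$. Integrating and applying Lemma 3 gives
$$v^-\ge H_k+P_k\mu_k(w)+b\sum_{l=k+1}^{k+L}\mu_l(w\varphi)-(b+B)n_k .$$
The symmetric strategy of player 2 gives
$$v^+\le H_k+P_k\mu_k(w)+b\sum_{l=k+1}^{k+L}\mu_l(w\psi)+(b+B)n_k .$$
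Subtracting proves the lemma. ∎

Take $L=L_r$ and $k+L\le c$. The measure $\mu_{k+L}$ has the form $f(x_r)g(y_r)\mu$, so we can choose $\varphi,\psi$ satisfying (1) for it. For $k<l\le k+L$, we have $\mu_{k+L}\le\mu_l\le\mu_k$ and $|\varphi-\psi|\le1$. Hence
$$\mu_l\big(w(\varphi-\psi)\big)\ge\kappa n_{k+L}-(n_k-n_{k+L}).$$
Since $\delta\ge0$ and $2(b+B)\le\kappa bL/2$, Lemma 7 yields
$$n_{k+L}\le\frac{1+\kappa/2}{1+\kappa}\,n_k\le(1-\kappa/4)\,n_k .$$
The sequence $n_k$ is nonincreasing and $n_1\le|\nu|$, so
$$n_k\le(1-\kappa/4)^{\lfloor(k-1)/L_r\rfloor}|\nu|\qquad(k\le c).\tag{6}$$
Lemma 7 with $k=c$ and $L=0$ gives $\delta\le2(b+B)n_c$. Combining this with (6) and Lemma 1 proves the first claim.

For the second claim, take an equilibrium of $\Gamma(C,C)$. Its restriction to a war, with the measure that it induces there, is a pair of optimal strategies. Otherwise, a player could profit by deviating inside that war. Lemmas 3 and 7 therefore apply to this pair, with both rules replaced by $(C,C)$, $c=C$ and $\delta=0$. Summing (6) over the wars of street $r$ completes the proof. ∎

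## Appendix E. Proof of Proposition 3

Consider street 1 and a measure $\nu=f(x_1)g(y_1)\mu$. All pairs of distinct cards are equally likely under $\mu$. Summing over suits therefore gives weights $p_i,q_j\ge0$ such that ranks $i\ne j$ have measure $p_iq_j$. The hands tie exactly when the ranks agree, so $\nu(|w|)=\sum_{i\ne j}p_iq_j$.

The lower rank wins exactly when the public card pairs it. Given the private cards, the mean result is thus $\rho\operatorname{sign}(i-j)$, where
$$\rho=1-\frac{2(S-1)}{NS-2}\ge\frac{N-2}N\ge\frac13 .$$

We may assume $q\ne0$. Choose a median $m$ of $q$ with $q_m>0$, and let $q_<$ and $q_>$ be the weights below and above it. Define $h=-1$ below $m$, $h=1$ above $m$, and
$$h(m)=(q_<-q_>)/q_m\in[-1,1].$$
Then $h$ is nondecreasing and $\sum_jq_jh(j)=0$.

For $i\ne m$, it follows that $\sum_jq_j|h(i)-h(j)|=\sum_jq_j$. For $i=m$, the same sum equals $q_<+q_>+q_mh(m)^2$. In both cases it is at least $\sum_{j\ne i}q_j$. Taking $\varphi=(1+h(i))/2$ and $\psi=(1+h(j))/2$, we obtain
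$$\nu\big(w(\varphi-\psi)\big)=\frac\rho2\sum_{i\ne j}p_iq_j|h(i)-h(j)|\ge\frac\rho2\,\nu(|w|)\ge\frac16\,\nu(|w|).$$

On street 2, condition on the public card and move its rank to the top of the order. The same argument applies with $\rho=1$. Both players see this card, so $\varphi$ and $\psi$ may depend on it. Summing over public cards gives (1). ∎

## References

[1] J. Chen, X. Wu, Z. Wang, V. Aggarwal. Hierarchical deep counterfactual regret minimization. arXiv:2305.17327.

[2] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

[3] B. H. Zhang, T. Sandholm. Small Nash equilibrium certificates in very large games. NeurIPS, 2020. arXiv:2006.16387.

[4] W. H. Cutler. An optimal strategy for pot-limit poker. *American Mathematical Monthly* 82, 1975.

[5] B. Chen, J. Ankenman. *The Mathematics of Poker*. ConJelCo, 2006.

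[6] C. Ferguson, T. Ferguson, C. Gawargy. Uniform(0,1) two-person poker models. *Game Theory and Applications* 12, 2007.

[7] C. Kroer, T. Sandholm. Extensive-form game abstraction with bounds. ACM EC, 2014.

[8] K. Waugh, D. Schnizlein, M. Bowling, D. Szafron. Abstraction pathologies in extensive games. AAMAS, 2009.

[9] J. K. Sebenius, J. Geanakoplos. Don't bet on it: contingent agreements with asymmetric information. *Journal of the American Statistical Association* 78, 1983.

[10] S. Aaronson. The complexity of agreement. STOC, 2005.

[11] R. J. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[12] W. I. Zangwill. Non-linear programming via penalty functions. *Management Science* 13, 1967.

[13] R. S. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs: a framework for temporal abstraction in reinforcement learning. *Artificial Intelligence* 112, 1999.

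[14] F. Southey, M. Bowling, B. Larson, C. Piccione, N. Burch, D. Billings, C. Rayner. Bayes' bluff: opponent modelling in poker. UAI, 2005.
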